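# WHEN IS BACKGROUND KNOWLEDGE GUARANTEED TO HELP? POSSIBLE CAUSAL EFFECTS IN FAITHFUL GAUSSIAN MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Background knowledge refines a maximally oriented partially directed acyclic graph (MPDAG) and can rule out values of the causal effect of X on Y. A recent criterion shows that knowledge local to X does so for *some* distribution exactly when it removes a possible mediator. This paper asks what knowledge is guaranteed to achieve for the distribution at hand, assumed Gaussian and faithful. First, we prove that in every Markov equivalence class, any two distinct possible effects are the largest and the smallest on an open set of distributions. Hence knowledge is guaranteed to tighten the bounds on an unidentified effect if and only if it identifies that effect. Second, for every d we construct a faithful distribution with d possible mediators in which the effect under parent set S is $(-1)^{|S|}$, for all $2^d$ sets S. Up to scaling and shifting, the construction gives all faithful two-valued examples on its graph. Finally, deciding whether one statement removes a possible value for a given faithful covariance matrix is $\Sigma_2^p$-complete.

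## 1 INTRODUCTION

Observational data usually determine a causal graph only up to Markov equivalence. An analyst therefore reports the set of causal effects that the class allows, or the smallest and largest of them (Maathuis et al., 2009). Expert knowledge about edge directions makes the class smaller, and it is collected in the hope of sharpening this report.

Anonymous (2026) studied knowledge about the edges at the treatment and introduced *possible mediators*. If the knowledge removes no possible mediator, the set of possible effects never changes. If it removes one, the set shrinks for some distribution. An analyst, however, cannot choose the distribution.

The ASIA network shows why this matters. In Table 1 of Anonymous (2026), the possible effects of Smoking on Dyspnoea are 0.043, 0.283 and 0.310. The statements Smoking → Bronchitis and Smoking → LungCancer each remove one of the two possible mediators. The first narrows the bounds to [0.283, 0.310], a tenth of their width. The second leaves them at [0.043, 0.310].

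Three questions follow. Which knowledge is certain to tighten the bounds? Does faithfulness at least ensure that removing possible mediators removes a value? And given the distribution, how hard is it to check? We study these questions in the linear Gaussian model.

1. **Bounds.** Any two distinct possible effects can be the two extremes (Theorem 3.2). This gives a necessary and sufficient criterion for guaranteed tightening, for every MPDAG and for local or non-local knowledge (Theorem 3.4). When local knowledge removes some but not all possible mediators, the graph does not restrict the size of the gain (Theorem 3.5).
2. **Values.** A faithful distribution can have d possible mediators, $2^d$ parent sets and only two possible effects (Theorem 4.2). Removing any $d-1$ of the mediators then changes nothing. This behaviour forces a Cauchy covariance matrix (Theorem 4.3).
3. **Complexity.** The criterion for some distribution takes polynomial time. For a given faithful distribution, the same question is $\Sigma_2^p$-complete (Theorem 4.6).

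Section 3 treats the first question and Section 4 the other two. All proofs are in the Appendix.

## 2 SETUP

### 2.1 Notations

Let $\mathcal C$ be a completed partially directed acyclic graph (CPDAG). Background knowledge is a set of edge directions. It is *valid* if some DAG of the current class agrees with it, and *local* if all its edges are incident to X. Adding valid knowledge and applying the rules of Meek (1995) gives an MPDAG $\mathcal G$, whose class of DAGs is $[\mathcal G]$. Throughout, $\mathcal G^*$ is an MPDAG refining $\mathcal C$ with $Y\notin pa(X,\mathcal G^*)$, and $\mathcal G'$ is obtained from $\mathcal G^*$ by adding valid knowledge.

We write $pa$ and $sib$ for parents and undirected neighbours. The empty set counts as a clique. A path $\langle V_1,\dots,V_k\rangle$ is *b-possibly causal* if there is no edge $V_i\leftarrow V_j$ with $i<j$. The set $PM(\mathcal G)$ of *possible mediators* consists of the siblings Z of X such that some b-possibly causal path from X to Y begins with $X-Z$.

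### 2.2 Possible effects in the Gaussian model

Let $\mathcal M$ be the set of positive definite covariance matrices of centred Gaussian distributions that are Markov to $\mathcal C$. The edge coefficients and error variances of any DAG in $[\mathcal C]$ are coordinates on $\mathcal M$. A matrix $\Sigma\in\mathcal M$ is *faithful* if each vanishing partial covariance corresponds to a d-separation, or equivalently, vanishes on all of $\mathcal M$. The faithful matrices form an open dense set of full measure (Spirtes et al., 2000).

For a DAG $\mathcal D\in[\mathcal C]$, the total effect $\tau_{\mathcal D}(\Sigma)$ is the coefficient of X in $\mathbb E[Y\mid X,pa(X,\mathcal D)]$ (Maathuis et al., 2009). It determines the interventional distribution, because under $do(x)$ the outcome has the law of $\tau_{\mathcal D}x+(Y-\tau_{\mathcal D}X)$. Put

$$\mathcal E(\mathcal G;\Sigma)=\{\tau_{\mathcal D}(\Sigma):\mathcal D\in[\mathcal G]\},\qquad w(\mathcal G;\Sigma)=\max\mathcal E(\mathcal G;\Sigma)-\min\mathcal E(\mathcal G;\Sigma).$$

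The knowledge *removes a value* at Σ if $\mathcal E(\mathcal G';\Sigma)\subsetneq\mathcal E(\mathcal G^*;\Sigma)$. It *tightens the bounds* at Σ if $w(\mathcal G';\Sigma)<w(\mathcal G^*;\Sigma)$.

We use three known results.

- **(F1)** (Fang & He, 2020, Theorem 1; Anonymous, 2026, Theorem 3.2.) Let $S\subseteq sib(X,\mathcal G)$. Some $\mathcal D\in[\mathcal G]$ has $pa(X,\mathcal D)=pa(X,\mathcal G)\cup S$ if and only if S is a clique and contains every sibling of X that is a parent in $\mathcal G$ of a node of S.
- **(F2)** (Perković, 2020.) If $PM(\mathcal G)=\emptyset$, all DAGs in $[\mathcal G]$ give the same effect.
- **(F3)** (Anonymous, 2026, Theorems 4.3, 4.8 and 4.9.) Let the knowledge be local. If $PM(\mathcal G')=PM(\mathcal G^*)$, it never removes a value. If $Z\in PM(\mathcal G^*)\setminus PM(\mathcal G')$, then $X\to Z$ in $\mathcal G'$, or some b-possibly causal path from X to Y in $\mathcal G^*$ contains a node of $pa(X,\mathcal G')$.

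### 2.3 Related Work

Possible effects under background knowledge were studied by Perković et al. (2017) and Fang & He (2020). Liu et al. (2020) merge parent sets that give the same effect. Guo & Perković (2021) list the distinct effects and prove that any two differ for some distribution. Theorem 4.4 of Anonymous (2026) finds a distribution that separates one discarded effect from all retained ones. Our Theorem 3.2 strengthens these separation statements: two arbitrary effects enclose all the others, on an open set of faithful distributions. Ahn et al. (2026) consider a complementary problem, the bias that arises at a fixed covariance matrix when knowledge is retracted.

Theorem 4.2 is related to repeated Simpson reversals. Pearl (2014) and Dai & Wang (2025) obtain a reversal at each step of one nested sequence of adjustment sets. Our distribution reverses along all $d!$ sequences at once, with constant magnitude. Knaeble & Dutter (2015) give conditions under which no subset of covariates causes a reversal.

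Several tools are classical. Lemma A.2(c) rests on the fact that the orthogonal projections of a vector lie on a sphere, which also underlies the ellipsoid of constrained least-squares estimates (Leamer, 1978). We also use the omitted-variable formula of Cochran (1938), the Lyapunov identity for Cauchy matrices, and the textbook reduction from 3SAT to subset sum (Cormen et al., 2009).

## 3 BACKGROUND KNOWLEDGE AND THE BOUNDS ON A CAUSAL EFFECT

### 3.1 Extreme Effects

**Definition 3.1** *DAGs $\mathcal D,\mathcal D'\in[\mathcal C]$ are **effect equivalent**, written $\mathcal D\sim\mathcal D'$, if $\tau_{\mathcal D}=\tau_{\mathcal D'}$ on all of $\mathcal M$.*

A class on n nodes can have exponentially many inequivalent effects, while $\mathcal M$ has dimension $O(n^2)$. The effects therefore cannot be assigned values independently. Nevertheless, the two extremes can be chosen freely.

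**Theorem 3.2** *Let $\mathcal D_1,\mathcal D_2\in[\mathcal C]$ with $\mathcal D_1\not\sim\mathcal D_2$. There is a nonempty open set of faithful $\Sigma\in\mathcal M$ on which, for all $\mathcal D\in[\mathcal C]$,*

$$\tau_{\mathcal D}<\tau_{\mathcal D_1}\ \text{ if }\mathcal D\not\sim\mathcal D_1,\qquad \tau_{\mathcal D}>\tau_{\mathcal D_2}\ \text{ if }\mathcal D\not\sim\mathcal D_2 .$$

The proof finds a node that is a parent of X in only one of the two DAGs and uses it to split the effects into a high group and a low group. It then makes $\mathcal D_1$ the top of the high group and $\mathcal D_2$ the bottom of the low group.

### 3.2 Guaranteed Tightening

Under faithfulness, an effect cannot be identified by numerical coincidence.

**Proposition 3.3** *For every faithful Σ, we have $w(\mathcal G;\Sigma)=0$ if and only if $PM(\mathcal G)=\emptyset$.*

Combined with Theorem 3.2, this answers the first question.

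**Theorem 3.4** *For any valid background knowledge, local or not, the following are equivalent:*

1. *it tightens the bounds at every faithful $\Sigma\in\mathcal M$;*
2. *it tightens the bounds at almost every $\Sigma\in\mathcal M$;*
3. *$PM(\mathcal G^*)\neq\emptyset$ and $PM(\mathcal G')=\emptyset$.*

For local knowledge we can also describe the size of the gain.

**Theorem 3.5** *Let the knowledge be local and let $PM(\mathcal G^*)\ne\emptyset$. For faithful Σ, put $r(\Sigma)=w(\mathcal G';\Sigma)/w(\mathcal G^*;\Sigma)$.*

1. *If $PM(\mathcal G')=PM(\mathcal G^*)$, then $r\equiv1$.*
2. *If $PM(\mathcal G')=\emptyset$, then $r\equiv0$.*
3. *Otherwise $r=1$ on a nonempty open set, and for all $0\le r_1<r_2\le1$ we have $r_1<r<r_2$ on a nonempty open set.*

Thus both outcomes seen in the ASIA network can occur on every graph, for any local knowledge that removes some but not all possible mediators.

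## 4 BACKGROUND KNOWLEDGE AND THE SET OF POSSIBLE VALUES

### 4.1 Parity Distributions

In case 3 of Theorem 3.5, some DAG in $[\mathcal G^*]$ is effect equivalent to none in $[\mathcal G']$. Effects are rational functions, so the knowledge removes a value at almost every Σ. One might expect faithfulness to exclude the exceptions, as it does in Proposition 3.3, or at least to force many values when there are many possible mediators. Both expectations fail.

**Definition 4.1 (Covariate graph)** *Let $\mathcal U$ be a chordal undirected graph on $Z_1,\dots,Z_d$, with $d\ge1$. The MPDAG $\mathcal G_{\mathcal U}$ consists of $\mathcal U$, the edges $X-Z_j$ and $Z_j\to Y$ for all j, and the edge $X\to Y$.*

Every $Z_j$ is a possible mediator. By (F1), the possible parent sets of X are the cliques of $\mathcal U$. Consider the model

$$Z_j=X+W_j,\qquad Y=\beta_0X+c^\top\Phi^{-1}W+\varepsilon, \tag{1}$$

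where $X\sim N(0,\sigma)$, $W\sim N(0,\Phi)$ and $\varepsilon\sim N(0,\nu)$ are independent, and $\Phi^{-1}$ vanishes on the non-edges of $\mathcal U$. This model is Markov to $\mathcal G_{\mathcal U}$. Since $c=\mathrm{Cov}(W,Y)$, the coefficient of X in $\mathbb E[Y\mid X,Z_S]$ is

$$\beta(S)=\beta_0-c_S^\top(\Phi_S)^{-1}\mathbf 1 , \tag{2}$$

where $\Phi_S$ is the principal submatrix on S. For positive numbers $\lambda_j$, choose

$$c_j=\frac1{\lambda_j},\qquad \Phi_{ij}=\frac1{\lambda_i+\lambda_j}\quad\text{if } i=j \text{ or } Z_i,Z_j \text{ are adjacent}. \tag{3}$$

**Theorem 4.2** *For every chordal $\mathcal U$ there are a faithful distribution of the form (1), (3) and a constant $\kappa\in[0,1/2)$ such that*

$$\tau_{\mathcal D}=\kappa+(-1)^{|pa(X,\mathcal D)|}\qquad\text{for all }\mathcal D\in[\mathcal G_{\mathcal U}].$$

*If $\mathcal U$ is complete, one may take $\kappa=0$, $\beta_0=1$, any distinct $\lambda_j>0$, and almost any $\sigma,\nu>0$.*

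For complete $\mathcal U$, adding any covariate to any adjustment set exactly negates the regression coefficient. By continuity, the sign pattern persists on an open set of distributions. The next result shows that (3) is the only way to obtain two values.

**Theorem 4.3** *If Σ is faithful and $|\mathcal E(\mathcal G_{\mathcal U};\Sigma)|=2$, then after rescaling $Z_1,\dots,Z_d$ and Y, the distribution has the form (1), (3).*

**Corollary 4.4** *Let $\mathcal G^*$ be $\mathcal G_{\mathcal U}$ or any MPDAG refining it. Valid knowledge removes a value at every faithful Σ if and only if $PM(\mathcal G^*)\ne\emptyset$ and $PM(\mathcal G')=\emptyset$.*

Unlike Theorem 3.4, this corollary does not extend to all graphs.

**Example 4.5** *Take the undirected triangle on X, A, B together with $B-Y$, and add the knowledge $X\to B$. Then A remains a possible mediator. Every remaining DAG contains $X\to B\to Y$, so its effect is nonzero under faithfulness. The value 0, which arose from $B\to X$, is always removed.*

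### 4.2 Deciding Improvement for a Given Distribution

Since the graph does not settle whether a value is removed, one can try to compute the answer from Σ.

**Theorem 4.6** *Given $\mathcal G^*$, X, Y, valid knowledge and a rational $\Sigma\in\mathcal M$, deciding whether the knowledge removes a value at Σ is $\Sigma_2^p$-complete. It remains hard when $\mathcal G^*$ is a CPDAG, Σ is faithful, and the knowledge is one edge $X\to Z$ with $Z\in PM(\mathcal G^*)$.*

So unless the polynomial hierarchy collapses, the problem lies in neither NP nor coNP.

## 5 ILLUSTRATION ON A FIVE-NODE NETWORK

Let $\mathcal U$ be a triangle, and take $\lambda=(1,2,3)$ and $\beta_0=1$. Then $\Phi^{-1}c=(12,-30,20)^\top$, and model (1) becomes

$$Z_j=X+W_j,\qquad \mathrm{Cov}(W_i,W_j)=\frac1{i+j},\qquad Y=-X+12Z_1-30Z_2+20Z_3+\varepsilon .$$

Table 1 adds three statements in turn. Each removes a possible mediator and halves the number of parent sets, but only the last changes the possible effects.

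Table 1: Exact possible effects as knowledge accumulates.

| Statement added | Possible mediators | Parent sets | Possible effects |
|---|---|---|---|
| none | $Z_1,Z_2,Z_3$ | 8 | $\{-1,1\}$ |
| $X\to Z_1$ | $Z_2,Z_3$ | 4 | $\{-1,1\}$ |
| $Z_2\to X$ | $Z_3$ | 2 | $\{-1,1\}$ |
| $Z_3\to X$ | none | 1 | $\{1\}$ |

## 6 CONCLUSION

In the faithful Gaussian model, background knowledge is guaranteed to tighten the bounds only when it identifies the effect. On covariate graphs the same holds for removing a value, and for a given distribution the latter question is $\Sigma_2^p$-complete. Possible mediators therefore tell an analyst which local statements are useless. Judging how much the others tighten the bounds requires the data, unless they identify the effect.

Two questions remain open. We have not characterized guaranteed removal of a value on arbitrary MPDAGs, where Example 4.5 shows that the answer differs from Theorem 3.4. Our constructions also give no lower bound on nonzero partial correlations, and a quantitative faithfulness assumption might yield stronger guarantees.

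## REFERENCES

S. W. Ahn, J. L. De Melo Costa, A. Leite, R. Minato, F. Popineau, A. Rimmel and B.-L. Doan. A diagnostic radius for knowledge-induced causal effect estimation. arXiv:2612.29594, 2026.

S. A. Andersson, D. Madigan and M. D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 25(2):505–541, 1997.

Anonymous. The role of local background knowledge in maximally oriented partially directed acyclic graphs. Under review for ICLR 2027, 2026.

W. G. Cochran. The omission or addition of an independent variate in multiple linear regression. *Supplement to the Journal of the Royal Statistical Society*, 5(2):171–176, 1938.

T. H. Cormen, C. E. Leiserson, R. L. Rivest and C. Stein. *Introduction to Algorithms*. MIT Press, third edition, 2009.

G. Dai and W. Wang. Simpson's paradox with any given number of factors. arXiv:2502.12864, 2025.

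Z. Fang and Y. He. IDA with background knowledge. In *UAI*, 2020.

R. Grone, C. R. Johnson, E. M. Sá and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra and its Applications*, 58:109–124, 1984.

F. R. Guo and E. Perković. Minimal enumeration of all possible total effects in a Markov equivalence class. In *AISTATS*, 2021.

B. Knaeble and S. Dutter. Reversals of least-squares estimates and model-independent estimation for directions of unique effects. arXiv:1503.02722, 2015.

S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

E. E. Leamer. *Specification Searches*. Wiley, 1978.

Y. Liu, Z. Fang, Y. He and Z. Geng. Collapsible IDA: Collapsing parental sets for locally estimating possible causal effects. In *UAI*, 2020.

M. H. Maathuis, M. Kalisch and P. Bühlmann. Estimating high-dimensional intervention effects from observational data. *Annals of Statistics*, 37(6A):3133–3164, 2009.

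C. Meek. Causal inference and causal explanation with background knowledge. In *UAI*, 1995.

J. Pearl. Comment: Understanding Simpson's paradox. *The American Statistician*, 68(1):8–13, 2014.

E. Perković. Identifying causal effects in maximally oriented partially directed acyclic graphs. In *UAI*, 2020.

E. Perković, M. Kalisch and M. H. Maathuis. Interpreting and using CPDAGs with background knowledge. In *UAI*, 2017.

P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*. MIT Press, second edition, 2000.

L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):1–22, 1976.

## A APPENDIX

### A.1 Proof of Theorem 3.2

We use the following standard properties of a CPDAG (Meek, 1995; Andersson et al., 1997). It has no partially directed cycle. If it contains $U\to V-V'$, it contains $U\to V'$. Its DAGs orient each undirected component without v-structures.

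Let K be the undirected component of X in $\mathcal C$, and let H be the graph induced on $K\setminus\{X\}$. Put $P=pa(X,\mathcal C)$ and $N=sib(X,\mathcal C)$. Every node of K has parent set P in $\mathcal C$, and $pa(X,\mathcal D)=P\cup S_{\mathcal D}$ for a clique $S_{\mathcal D}\subseteq N$.

Fix $\mathcal D_0\in[\mathcal C]$. Let T be the set of nodes of H from which $\mathcal D_0$ has a directed path to Y with no further node in K. If $Y\in K$, then $T=\{Y\}$.

The following definitions apply to any undirected graph H with node subsets N and T. A triple $(\Theta,\alpha,\gamma)$ is *admissible* if Θ is positive definite and vanishes on the non-edges of H, the vector α is supported on N, and the vector γ is supported on T. With $W\sim N(0,\Theta^{-1})$, put

$$\langle u,v\rangle_S=\mathrm{Cov}(u^\top W,v^\top W\mid W_S)=u_{S^c}^\top(\Theta_{S^c})^{-1}v_{S^c},\qquad F(S)=\langle\alpha,\gamma\rangle_S .$$

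We need three lemmas.

**Lemma A.1** *For every $\Sigma\in\mathcal M$ there are an admissible triple and a constant κ such that $\tau_{\mathcal D}(\Sigma)=\kappa+F(S_{\mathcal D})$ for all $\mathcal D\in[\mathcal C]$. Conversely, for every admissible triple this identity holds with $\kappa=0$ for some $\Sigma\in\mathcal M$.*

*Proof.* Write the structural equations along $\mathcal D_0$, and let $V_H$ be the vector of variables in H. Repeatedly substituting the equations of nodes outside K gives $Y=\kappa X+\gamma^\top V_H+R$. Here γ is supported on T, and R is a combination of the errors of nodes outside K. The pair $(R,P)$ is independent of the errors in K, so R is independent of K given P.

Because $\mathcal D_0$ has no v-structure inside K, the precision matrix Ω of K given P vanishes on non-edges. Let Θ be its block on H, and let $-\alpha$ be its column for X restricted to H. The coefficient of X in $\mathbb E[V_{S^c}\mid X,V_S,P]$ is $(\Theta_{S^c})^{-1}\alpha_{S^c}$. This proves the first claim.

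For the converse, if $Y\in K$, then γ is a multiple of the unit vector at Y, and we first absorb that multiple into α. Extend Θ and $-\alpha$ to a positive definite Ω by taking $\Omega_{XX}$ large. A DAG without v-structures has the same Markov property as its skeleton (Lauritzen, 1996), so Ω is realized by structural equations on K.

If $Y\in K$, give all edges not inside K the coefficient zero. If $Y\notin K$, let O be the set of nodes with a directed path to Y in $\mathcal D_0$ that avoids K. Give each node of $O\setminus\{Y\}$ one outgoing edge into O with coefficient 1. Give each $v\in T$ one edge into O with coefficient $\gamma_v$. Give all other edges not inside K the coefficient zero. This realizes γ with $\kappa=0$. ■

Let $\mathrm{core}(S)$ be the set of $s\in S$ having a path in H to T, possibly of length zero, that meets S only in s. Clearly $\mathrm{core}(\mathrm{core}(S))=\mathrm{core}(S)$.

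Let $b^S(u)$ be the vector supported on S with $\mathbb E[u^\top W\mid W_S]=b^S(u)^\top W$. For any node set L, the variable $(u-b^L(u))^\top W$ is independent of $W_L$. Therefore

$$\langle u-b^L(u),v\rangle_S\ \text{ is the same for all } S\subseteq L. \tag{4}$$

Call $(\Theta,\gamma)$ *regular* if, for every S, the support of $b^S(\gamma)$ is exactly $\mathrm{core}(S)$.

**Lemma A.2**

*(a) $F(S)=F(\mathrm{core}(S))$ for every admissible triple.*

*(b) Regular pairs are dense among admissible pairs $(\Theta,\gamma)$.*

*(c) Let $(\Theta,\gamma)$ be regular, let $A\subseteq N$, and put $\alpha=b^N(\gamma)-2b^A(\gamma)$. Then $F(S)<F(A)$ for every $S\subseteq N$ with $\mathrm{core}(S)\ne\mathrm{core}(A)$.*

*Proof.* (a) The matrix $\Theta_{S^c}$ is block diagonal over the components of $H-S$, and only components meeting T contribute to $F(S)$. The core consists of the nodes of S that lie in T or are adjacent to such a component. Hence $H-S$ and $H-\mathrm{core}(S)$ have the same components meeting T.

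(b) For $s\in S$,

$$b^S(\gamma)_s=\gamma_s-\Theta_{s,S^c}(\Theta_{S^c})^{-1}\gamma_{S^c}.$$

This is zero if $s\notin\mathrm{core}(S)$. Now let γ be the indicator of T, and let $\Theta=I-\epsilon J$, where J is the adjacency matrix of H and $\epsilon>0$ is small. Expanding the inverse as a geometric series shows that the expression is positive if $s\in\mathrm{core}(S)$. So regularity fails only on the zero sets of finitely many nonzero rational functions.

(c) Put $y=\gamma^\top W$ and $p_S=\mathbb E[y\mid W_S]$. For $S\subseteq N$,

$$F(S)=\mathbb E[(p_N-2p_A)(y-p_S)]=\mathbb E p_N^2-\mathbb E p_A^2-\mathbb E(p_S-p_A)^2 .$$

By regularity, $p_S\ne p_A$ when the cores differ. ■

Lemmas A.1 and A.2 show that

$$\mathcal D\sim\mathcal D'\iff \mathrm{core}(S_{\mathcal D})=\mathrm{core}(S_{\mathcal D'}). \tag{5}$$

The next lemma is the main construction. Its second conclusion is needed only for the induction. Let $e_v$ denote the unit vector at v.

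**Lemma A.3** *Let $A,B\subseteq N$ be cliques. Let $v_0,\dots,v_k$ be a path in H with $v_0\in B\setminus A$, with $v_1,\dots,v_k\notin A\cup B$, and with $v_k\in T$. For every $\delta\in(0,1/2)$ there is an admissible triple such that, for all cliques $S\subseteq N$:*

*(i) $F(S)<F(A)$ if $\mathrm{core}(S)\ne\mathrm{core}(A)$, and $F(S)>F(B)$ if $\mathrm{core}(S)\ne\mathrm{core}(B)$;*

*(ii) $\sum_{v\ne v_k}|\gamma_v\langle\alpha,e_v\rangle_S|<\delta\,(F(A)-F(B))$.*

*Proof.* We use induction on k, over all $(H,N,T)$. Put $Z=v_k$ and $H'=H-Z$, and let $adj(Z)$ be the set of neighbours of Z in H. Define

$$N_0=N\setminus\{Z\},\quad T_0=(T\cup adj(Z))\setminus\{Z\},\qquad N_1=N\cap adj(Z),\quad T_1=T\setminus\{Z\}.$$

Let $\mathrm{core}_i$ denote the core in $H'$ with respect to $T_i$. Since $Z\in T$, a clique $S\subseteq N$ is of one of two types.

- If $Z\notin S$, then $S\subseteq N_0$ and $\mathrm{core}(S)=\mathrm{core}_0(S)$. Indeed, a path through Z can be stopped just before Z, and a path ending in $adj(Z)$ can be extended to Z.
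- If $Z\in S$, then $S\setminus Z\subseteq N_1$ and $\mathrm{core}(S)=\{Z\}\cup\mathrm{core}_1(S\setminus Z)$.

Write

$$\Theta=\begin{pmatrix}\Theta'&-z\\-z^\top&\theta\end{pmatrix},\qquad \alpha=(\alpha',a),\qquad\gamma=(\gamma',g),$$

with z supported on $adj(Z)$. If $\Theta'$ is positive definite, so is Θ for large θ. In the rest of this proof, primed brackets and all maps $b^L$ are computed in $H'$ with $\Theta'$. Block inversion gives, for arbitrary vectors α and γ,

$$\langle\alpha,\gamma\rangle_S=\begin{cases}\langle\alpha',\gamma'\rangle'_{S\setminus Z}, & Z\in S,\\[4pt] \langle\alpha',\gamma'\rangle'_S+\dfrac{(a+\langle\alpha',z\rangle'_S)(g+\langle z,\gamma'\rangle'_S)}{\theta-\langle z,z\rangle'_S}, & Z\notin S.\end{cases} \tag{6}$$

**Base case, $k=0$.** Here $Z\in B\setminus A$, so $Z\in N$. Given $\Theta'$, a vector $\gamma'$ supported on $T_1$, a vector z and a real number t, define

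$$\gamma^0=\gamma'+tz,\qquad u^0=b^{N_0}(\gamma^0)-2b^A(\gamma^0),\qquad \alpha'=u^0-b^{N_0}(z).$$

Then $\alpha'$ is supported on $N_0$ and is continuous in $(\Theta',\gamma',z,t)$. We seek parameters with $t>0$ that have two properties.

- (P0) $\langle\alpha'+z,\gamma^0\rangle'_S<\langle\alpha'+z,\gamma^0\rangle'_A$ for all $S\subseteq N_0$ with $\mathrm{core}_0(S)\ne\mathrm{core}_0(A)$.
- (P1) $\langle\alpha',\gamma'\rangle'_S>\langle\alpha',\gamma'\rangle'_{B\setminus Z}$ for all $S\subseteq N_1$ with $\mathrm{core}_1(S)\ne\mathrm{core}_1(B\setminus Z)$.

We have $\alpha'+z=u^0+(z-b^{N_0}(z))$. By (4) and Lemma A.2(c), property (P0) holds whenever $(\Theta',\gamma^0)$ is regular for $T_0$.

For (P1), start with $t=0$ and with $(\Theta',\gamma')$ regular for $T_1$. Then $u^0$ does not depend on z. Choose

$$z=b^{N_1}(u^0)+u^1,\qquad\text{where } u^1=b^{N_1}(\gamma')-2b^{B\setminus Z}(\gamma').$$

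This z is supported on $N_1\subseteq N_0$, so $b^{N_0}(z)=z$ and $\alpha'=(u^0-b^{N_1}(u^0))-u^1$. By (4) and Lemma A.2(c), property (P1) holds.

Property (P1) is an open condition, so it still holds for some $t>0$, which we fix. The linear map $(\gamma',z)\mapsto\gamma'+tz$ is onto the vectors supported on $T_0$, and is therefore open. By Lemma A.2(b), a small perturbation of $(\Theta',\gamma',z)$ makes $(\Theta',\gamma^0)$ regular for $T_0$ and preserves (P1). Both properties now hold.

Set $a=\theta$ and $g=t\theta$, and let $\theta\to\infty$. The triple is admissible because $Z\in N\cap T$. For $Z\notin S$, equation (6) gives

$$F(S)=t\theta+\langle\alpha'+z,\gamma'+tz\rangle'_S+O(1/\theta).$$

For $Z\in S$, the value $F(S)$ does not depend on θ. So for large θ, every clique omitting Z has a larger value than every clique containing Z. Together with (P0) and (P1), this proves (i).

For $v\neq Z$, equation (6) with $e_v$ in place of γ shows that $\langle\alpha,e_v\rangle_S$ stays bounded. Since $F(A)-F(B)\to\infty$, (ii) follows.

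**Inductive step, $k\ge1$.** Here $Z\notin A\cup B$ and $v_{k-1}\in T_0$. Apply the lemma to $(H',N_0,T_0)$ and the path $v_0,\dots,v_{k-1}$. This gives a triple $(\Theta',\alpha',\gamma^0)$, with function $F_0$ and gap $\Delta=F_0(A)-F_0(B)>0$.

Let z equal $\gamma^0$ on $adj(Z)$ and zero elsewhere, and put $\gamma'=\gamma^0-z$. Then $\gamma'$ is supported on $T_1$ and vanishes at $v_{k-1}$. Set $g=\theta$. Set $a=-(F_0(A)+F_0(B))/2$ if $Z\in N$, and $a=0$ otherwise. Let $\theta\to\infty$.

For $Z\notin S$, equation (6) gives $F(S)\to a+F_0(S)$. So (i) holds for these cliques when θ is large.

If $Z\in S$, then $Z\in N$, so $F(A)\to\Delta/2$ and $F(B)\to-\Delta/2$. By (ii) for the smaller graph,

$$|F(S)|=|\langle\alpha',\gamma'\rangle'_{S\setminus Z}|<\delta\Delta<\Delta/2 .$$

This completes (i).

Finally, for $v\ne Z$, equation (6) gives $\langle\alpha,e_v\rangle_S\to\langle\alpha',e_v\rangle'_{S\setminus Z}$. Each $\gamma'_v$ is either $\gamma^0_v$ or zero, and it is zero at $v_{k-1}$. Since $F(A)-F(B)\to\Delta$, (ii) is inherited from the smaller graph. ■

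*Proof of Theorem 3.2.* Let $A=\mathrm{core}(S_{\mathcal D_1})$ and $B=\mathrm{core}(S_{\mathcal D_2})$. These sets differ by (5). Take a node s that lies in exactly one of them. It has a path to T meeting that set only in s, so this path avoids $A\cap B$. Let $v_0$ be the last node of the path in $A\cup B$.

If $v_0\in B\setminus A$, apply Lemma A.3 to the path from $v_0$ onward. If $v_0\in A\setminus B$, apply it with A and B exchanged, and then negate α. In both cases we obtain an admissible triple satisfying (i).

By Lemma A.1 and (5), the required strict inequalities hold at some $\Sigma\in\mathcal M$. They hold on a neighbourhood of Σ, and the faithful matrices are open and dense. ■

### A.2 Proof of Proposition 3.3

**Lemma A.4** *Let $\mathcal G$ be an MPDAG refining $\mathcal C$, and put $S_0=pa(X,\mathcal G)\cap N$.*

*(a) The family $\{S_{\mathcal D}:\mathcal D\in[\mathcal G]\}$ contains $S_0$. Each member can be reduced to $S_0$ within the family by deleting one node at a time.*

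*(b) If $Z\in PM(\mathcal G)$, then $Z\in\mathrm{core}(S_{\mathcal D})$ for some $\mathcal D\in[\mathcal G]$.*

*Proof.* (a) The empty set satisfies (F1). If a nonempty set satisfies (F1), delete a node that has no child in the set. The result again satisfies (F1).

(b) Let $S=\{Z\}\cup(pa(Z,\mathcal G)\cap sib(X,\mathcal G))$. Some DAG in $[\mathcal G]$ contains $Z\to X$, so some set $S'\ni Z$ satisfies (F1). Then $S\subseteq S'$, so S is a clique. If a sibling U of X is a parent of a node of $S\setminus Z$, then $U\in S'$. Thus U is adjacent to Z, and acyclicity forces $U\to Z$, so $U\in S$. Hence S satisfies (F1), and $S_{\mathcal D}=S_0\cup S$ for some $\mathcal D\in[\mathcal G]$.

Take a b-possibly causal path from X to Y that begins with $X-Z$. It contains no parent of X or of Z, so it meets $S_{\mathcal D}$ only in Z. It has no backward edge in $\mathcal C$, so it cannot return to K after leaving it. Let v be its last node in K.

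If $v=Y$, then $v\in T$. Otherwise the rest of the path starts with a directed edge of $\mathcal C$. Repeatedly replacing $U\to V-V'$ by $U\to V'$ turns it into a directed path of $\mathcal C$, so again $v\in T$. The segment from Z to v shows that $Z\in\mathrm{core}(S_{\mathcal D})$. ■

*Proof of Proposition 3.3.* If $PM(\mathcal G)=\emptyset$, apply (F2). Otherwise Lemma A.4(b) gives a set $S_{\mathcal D}$ whose core is not contained in $S_0$. By Lemma A.4(a) and (5), there are $\mathcal D_1\not\sim\mathcal D_2$ in $[\mathcal G]$ in which X has parent sets Q and $Q\cup\{s\}$, respectively.

By the tower property, $\tau_{\mathcal D_1}-\tau_{\mathcal D_2}$ is the coefficient of s in $\mathbb E[Y\mid X,Q,s]$ times the coefficient of X in $\mathbb E[s\mid X,Q]$. This is Cochran's formula. Neither factor vanishes on all of $\mathcal M$. Each is a constant or a partial covariance divided by a variance, so neither vanishes at a faithful Σ. ■

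### A.3 Proof of Theorem 3.4

Statement 3 implies statement 1 by Proposition 3.3. Statement 1 implies statement 2 because almost every Σ is faithful.

Suppose that statement 3 fails. If $PM(\mathcal G^*)=\emptyset$, both widths are always zero by (F2). If $PM(\mathcal G')\ne\emptyset$, Proposition 3.3 gives $\mathcal D_1\not\sim\mathcal D_2$ in $[\mathcal G']$. On the open set of Theorem 3.2, both widths equal $\tau_{\mathcal D_1}-\tau_{\mathcal D_2}$. In either case statement 2 fails. ■

### A.4 Proof of Theorem 3.5

Cases 1 and 2 follow from (F3) and (F2). In case 3, Section A.3 gives an open set on which $r=1$.

Let $(\Theta,\alpha^1,\gamma)$ be the admissible triple that produces this open set. Its defining inequalities are strict, so by Lemma A.2(b) we may assume that $(\Theta,\gamma)$ is regular. For a vector α, let $w'(\alpha)$ and $w^*(\alpha)$ be the widths of the sets of values $\langle\alpha,\gamma\rangle_{S_{\mathcal D}}$ over $[\mathcal G']$ and $[\mathcal G^*]$. Then $w'(\alpha^1)=w^*(\alpha^1)>0$.

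Some $Z\in PM(\mathcal G^*)$ has its edge to X directed in $\mathcal G'$. This is immediate in the first alternative of (F3). In the second, let Z be the node of the path in $pa(X,\mathcal G')$. It is neither a parent nor a child of X in $\mathcal G^*$, and $X-Z$ followed by the rest of the path is b-possibly causal.

Apply Lemma A.4 to $\mathcal G^*$, obtaining $S_0$ and a DAG $\mathcal D$ with $Z\in\mathrm{core}(S_{\mathcal D})$. We construct $\alpha^0$ supported on N with $w'(\alpha^0)=0<w^*(\alpha^0)$.

- Suppose $Z\to X$ in $\mathcal G'$, and take $\alpha^0=e_Z$. Then $\langle\alpha^0,\gamma\rangle_S=0$ whenever $Z\in S$. Since $S_0\cup\{Z\}\subseteq S_{\mathcal D}$, we have $Z\in\mathrm{core}(S_0\cup\{Z\})$. Regularity gives $\langle e_Z,\gamma\rangle_{S_0}=b^{S_0\cup\{Z\}}(\gamma)_Z\,\langle e_Z,e_Z\rangle_{S_0}\neq0$.
- Suppose $X\to Z$ in $\mathcal G'$. Take $\alpha^0=e_Z-b^{N\setminus Z}(e_Z)$, and put $x=(\alpha^0)^\top W$ and $y=\gamma^\top W$. For $S\subseteq N$ we have $\langle\alpha^0,\gamma\rangle_S=\mathbb E[xy]-b^S(\gamma)_Z\,\mathbb E[x^2]$. This is constant over sets omitting Z, and by regularity it takes a different value at $S_{\mathcal D}$.

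Along $\alpha^s=(1-s)\alpha^0+s\alpha^1$, we have $w'(\alpha^s)=s\,w'(\alpha^1)$. Thus $w^*(\alpha^s)>0$ for all $s\in[0,1]$, and the ratio $w'/w^*$ moves continuously from 0 to 1. Choose s for which it lies in $(r_1,r_2)$. Lemma A.1 realizes this ratio in $\mathcal M$. Continuity and the density of the faithful matrices give the required open set. ■

### A.5 Proof of Theorem 4.2

We first prove two lemmas. For distinct $\lambda_j>0$, the Cauchy matrix with entries $1/(\lambda_i+\lambda_j)$ is positive definite, since it is the Gram matrix of the functions $e^{-\lambda_jt}$ on $(0,\infty)$. By Cauchy's determinant formula, all its minors are nonzero.

**Lemma A.5** *Let Φ be this Cauchy matrix, of size m, and let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$. Then*

$$1-\mathbf 1^\top\Phi^{-1}\Lambda^{-1}\mathbf 1=(-1)^m,\qquad \mathbf 1^\top\Phi^{-1}\mathbf 1=2\sum_j\lambda_j .$$

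*Proof.* We have $\mathbf 1\mathbf 1^\top=\Lambda\Phi+\Phi\Lambda$. By the matrix determinant lemma, the first quantity equals

$$\det(I-\Phi^{-1}\Lambda^{-1}\mathbf 1\mathbf 1^\top)=\det(-\Phi^{-1}\Lambda^{-1}\Phi\Lambda)=(-1)^m .$$

The second equals $\mathrm{tr}(\Phi^{-1}\mathbf 1\mathbf 1^\top)=2\,\mathrm{tr}\,\Lambda$. ■

In model (1), for $j\notin S$, put

$$m_j(S)=1-\Phi_{jS}(\Phi_S)^{-1}\mathbf 1,\qquad c_j(S)=c_j-\Phi_{jS}(\Phi_S)^{-1}c_S .$$

The first is the coefficient of X in $\mathbb E[Z_j\mid X,Z_S]$, and the second is $\mathrm{Cov}(Z_j,Y\mid X,Z_S)$. Cochran's formula reads

$$\beta(S)-\beta(S\cup\{j\})=\frac{m_j(S)\,c_j(S)}{\mathrm{Var}(W_j\mid W_S)} . \tag{7}$$

**Lemma A.6** *Suppose that model (1) satisfies the following for all $S\subseteq\{1,\dots,d\}$:*

*(i) $\mathrm{Cov}(W_i,W_j\mid W_S)\ne0$ whenever i and j are connected in $\mathcal U-S$;*

*(ii) $\beta(S)\ne\beta(S\cup\{j\})$ for all $j\notin S$;*

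*(iii) $\beta(S)\ne0$.*

*Then every partial covariance that does not correspond to a d-separation is a nonzero rational function of $(\sigma,\nu)$. In particular, the model is faithful for almost all $(\sigma,\nu)$.*

*Proof.* Let $U,U'$ be distinct variables outside the conditioning set. There are three kinds of conditioning set.

*Conditioning on $(X,Z_S)$.* The covariance of $Z_j$ and Y is $c_j(S)$, which is nonzero by (ii) and (7). By (i), the covariance of $Z_i$ and $Z_j$ is nonzero unless S separates them in $\mathcal U$. In that case it vanishes on all of $\mathcal M$.

*Conditioning on $Z_S$.* Let $m_U$ be the coefficient of X in $\mathbb E[U\mid X,Z_S]$. It is 1, $m_j(S)$ or $\beta(S)$, so it is nonzero. We have

$$\mathrm{Cov}(U,U'\mid Z_S)=\mathrm{Cov}(U,U'\mid X,Z_S)+\frac{m_Um_{U'}}{1/\sigma+\mathbf 1^\top(\Phi_S)^{-1}\mathbf 1}.$$

The first term does not depend on σ, so the sum is not constant in σ.

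*Conditioning on $R\cup\{Y\}$, where $Y\notin R$.* We have

$$\mathrm{Cov}(U,U'\mid R,Y)=\mathrm{Cov}(U,U'\mid R)-\frac{\mathrm{Cov}(U,Y\mid R)\,\mathrm{Cov}(U',Y\mid R)}{\mathrm{Var}(Y\mid R)}.$$

By the first two cases, the numerator is a nonzero function. Only the denominator depends on ν, and it is strictly increasing in ν. So the expression is not identically zero. ■

*Proof of Theorem 4.2.* Take distinct $\lambda_j$ and $\beta_0=1+\kappa$. For every clique S, equations (2), (3) and Lemma A.5 give $\beta(S)=\kappa+(-1)^{|S|}$.

If $\mathcal U$ is complete, every S is a clique. With $\kappa=0$, conditions (ii) and (iii) of Lemma A.6 follow at once. Condition (i) holds because Cauchy minors are nonzero.

Now let $\mathcal U$ be any chordal graph. Prescribed entries with positive definite clique blocks have a unique positive definite completion Φ whose inverse vanishes on the non-edges. This completion is a continuous rational function of the prescribed entries (Grone et al., 1984; Lauritzen, 1996, Section 5.3). By uniqueness, it commutes with rescaling the variables. The prescribed correlations are

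$$\rho_{ij}=\frac{2\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j},$$

and they tend to zero when $\lambda_i/\lambda_j$ tends to 0 or ∞. We show that the quantities in (i) and (ii) are nonzero rational functions of λ.

For (i), take a chordless path from i to j in $\mathcal U-S$. Fix distinct values of λ on the path. Put $\lambda_k=\eta^k$ for nodes k off the path, and let $\eta\to0$. The correlation matrix tends to that of a Markov chain on the path, with all other variables independent. So the partial correlation of $W_i$ and $W_j$ given $W_S$ tends to the product of the correlations along the path, which is positive.

For (ii), put $\lambda_j=1$ and $\lambda_k=\eta^k$ for $k\ne j$. Let $q_k$ be the standardized regression coefficients of $W_j$ on $W_S$. As η tends to 0 or ∞, the correlation matrix tends to the identity, so $q_k\to0$. We have

$$m_j(S)=1-\sum_{k\in S}q_k\sqrt{\lambda_k},\qquad c_j(S)=1-\sum_{k\in S}\frac{q_k}{\sqrt{\lambda_k}} .$$

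The first tends to 1 as $\eta\to0$, and the second tends to 1 as $\eta\to\infty$. Both are therefore nonzero rational functions of λ, and by (7) so is $\beta(S)-\beta(S\cup\{j\})$.

Choose λ outside these finitely many zero sets. Condition (iii) excludes only finitely many values of κ. Lemma A.6 completes the proof. ■

### A.6 Proof of Theorem 4.3

By faithfulness, each $Z_j$ has a nonzero regression coefficient on X. Rescale $Z_j$ so that this coefficient is 1, and put $W_j=Z_j-X$. The precision matrix of W is a block of that of $(X,Z_1,\dots,Z_d)$, so it vanishes on the non-edges of $\mathcal U$. Regressing Y on $(X,W)$ gives the form (1).

Each $Z_j$ is adjacent to both X and Y, so faithfulness and (7) give $\beta(S)\neq\beta(S\cup\{j\})$. Since only two values occur on cliques, $\beta(S)$ on cliques is determined by the parity of $|S|$. Rescale Y so that $\beta(\emptyset)-\beta(\{j\})=2$ for all j, and define $\lambda_j=1/(2\Phi_{jj})$. Equation (2) gives $c_j=2\Phi_{jj}=1/\lambda_j$.

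For adjacent i and j, the equation $\beta(\{i,j\})=\beta(\emptyset)$ becomes

$$\Phi_{ii}(\Phi_{jj}-\Phi_{ij})+\Phi_{jj}(\Phi_{ii}-\Phi_{ij})=0 .$$

Hence $\Phi_{ij}=2\Phi_{ii}\Phi_{jj}/(\Phi_{ii}+\Phi_{jj})=1/(\lambda_i+\lambda_j)$. ■

### A.7 Proof of Corollary 4.4

Sufficiency follows from Proposition 3.3. If $PM(\mathcal G^*)=\emptyset$, no value can be removed. If $PM(\mathcal G')\ne\emptyset$, take Σ from Theorem 4.2. Then $\mathcal E(\mathcal G^*;\Sigma)$ has at most two elements. Its subset $\mathcal E(\mathcal G';\Sigma)$ has at least two by Proposition 3.3, so the sets are equal. ■

### A.8 Proof of Theorem 4.6

**Membership.** A value is removed exactly when there exists a parent set allowed by $\mathcal G^*$ whose effect differs from that of every parent set allowed by $\mathcal G'$. Computing $\mathcal G'$, testing (F1) and computing rational regression coefficients all take polynomial time. So the problem is in $\Sigma_2^p$.

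**Encoding a formula.** Deciding $\forall u\,\exists v\,\varphi(u,v)$, for φ in 3-CNF, is $\Pi_2^p$-complete (Stockmeyer, 1976). We may assume that every variable occurs and that no clause contains complementary literals.

Use decimal integers with one *selector* digit per variable, one *value* digit per universal variable, and one digit per clause. Unspecified digits are zero.

- The set A contains, for each $u_i$, the integer with a 1 in the value digit of $u_i$.
- The set B contains one integer per literal. It has a 1 in the selector digit of its variable and in the digit of each clause containing the literal. For the positive literal $u_i$, it also has a 1 in the value digit of $u_i$.
- The set B also contains two slack integers per clause, with 1 and with 2 in that clause's digit.
- The integer t has 1 in every selector digit and 4 in every clause digit.

The integers listed for B are distinct, as are those for $A\cup\{t\}$. No subset sum of either set involves a carry.

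The subset sums $a(u)$ of A correspond to the assignments u. A subset of B with sum $t+a(u)$ must choose one literal per variable and must agree with u. It must also contain a literal from each clause, since the slack contributes at most 3. Conversely, any such choice of literals can be completed by slack integers. Hence $t+a(u)$ is a subset sum of B if and only if $\exists v\,\varphi(u,v)$. It is never a subset sum of A, because its selector digits are nonzero.

**The causal model.** Let $\mathcal U$ be the disjoint union of two cliques, one indexed by $A\cup\{t\}$ and one by B. In $\mathcal G^*=\mathcal G_{\mathcal U}$, every edge $Z_j\to Y$ belongs to a v-structure, and $X\to Y$ follows from Meek's third rule. So $\mathcal G^*$ is a CPDAG.

Let $\lambda_j$ be the integer indexing node j, and let Φ be block diagonal with the two Cauchy blocks. In (1), take $c=\mathbf 1$ and $\beta_0=1$. By (2) and Lemma A.5,

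$$\beta(S)=1-2\sum_{j\in S}\lambda_j\qquad\text{for every } S .$$

The possible effects thus correspond to the subset sums of $A\cup\{t\}$ together with those of B. The knowledge $X\to Z_t$ leaves the subset sums of A and those of B. It removes a value exactly when some $t+a(u)$ is not a subset sum of B, that is, when the quantified formula is false.

**Faithfulness.** The conditions of Lemma A.6 hold, because Cauchy minors are nonzero, each $\lambda_j$ is positive, and each $\beta(S)$ is odd. The parameters σ and ν each enter Σ through a term of rank one. Every minor of Σ therefore has the form $p_0+p_1\sigma+p_2\nu+p_3\sigma\nu$. By Lemma A.6, the minors that faithfulness requires to be nonzero are nonzero polynomials.

Clear the denominators of Σ. The Leibniz formula then gives an integer $L_0$, computable in polynomial time, that bounds the absolute values of the integer coefficients $p_i$ of all minors. Take $\sigma=L$ and $\nu=L^2$ with $L=L_0+2$. Each required minor becomes $p_0+p_1L+p_2L^2+p_3L^3$, which is nonzero because its leading nonzero term dominates the others. So Σ is faithful and has polynomial size. ■
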